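\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Short proofs for the analytic wavelet transform of noise]{Short Proofs for the Analytic Wavelet Transform of Noisy Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Liu, Sheu, and Wu stated a Gaussian approximation theorem for the discretized analytic wavelet transform (AWT) and derived it from a strong invariance principle. We prove it using only Burkholder's inequality and a union bound. The noise is centered and causal, with bounded moments of order $p>2$ and summable dependence coefficients; the wavelet is absolutely continuous with integrable derivative, and the scales are bounded. At sampling rate $\sqrt n$, we bound the L\'evy--Prokhorov distance by $Cn^{-(p-2)/(4(p+1))}$, which improves their rate for every $p>2$. No coupling is constructed, because in the normalization of that theorem both transforms tend to zero faster than the stated error. For stationary Gaussian noise, we also give short proofs of their distribution, concentration, covariance, and independence results at nondegenerate time-scale points, with three corrections.
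\end{abstract}

\section{Introduction}

The analytic wavelet transform (AWT) represents a real signal by a complex function of time and scale, from whose magnitude and phase one reads local amplitude and frequency \cite{LO}. When the signal is noisy, these become random fields. Liu, Sheu, and Wu \cite{LSW} studied them for stationary Gaussian noise, continuing their work on ridges \cite{LSWridge}. They then stated a Gaussian approximation theorem for the discretized AWT of non-Gaussian, nonstationary noise \cite[Proposition~8]{LSW}.

That theorem is the one result of \cite{LSW} whose proof rests on a deep probabilistic tool, and it is our main target. The argument in \cite{LSW} combines summation by parts with the sequential Gaussian approximation of Wu and Zhou \cite{WZ}. The latter improves a theorem of Mies and Steland \cite{MS}, which in turn requires a quantitative central limit theorem, a blocking construction, and a maximal inequality.

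In this work, we show that the maximal inequality is the only one of these tools that is needed. A discretized coefficient is $n^{-1/2}$ times a weighted sum of about $\sqrt n$ centered variables, so its size is at most of order $n^{-1/4}$. About $\sqrt n$ blocks cover all $n$ windows, so maximizing over time costs a factor $n^{1/(2p)}$ in $L^p$. These two facts already give the theorem, with a better rate, weaker dependence assumptions, and a constant independent of the number of scales (Proposition~\ref{prop:approx} and Corollary~\ref{cor:source}). The complete proof occupies Sections~\ref{pf:max} and~\ref{pf:approx} and is independent of the rest of the paper. It also shows that the theorem does not express asymptotic normality; see Remark~\ref{rem:meaning}.

We shorten the theory for Gaussian noise as well. First, the concentration bounds for magnitudes, ridges, and phases all follow by confining the noise to a disc. Second, one power series gives both hypergeometric covariance formulas, without integrals of Bessel functions. Third, a random rotation shows that a phase of the noise is independent of all its magnitudes jointly. We do not revisit the application of Sard's theorem to scalogram contours \cite[Proposition~4]{LSW}.

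The individual tools are known. The maximal inequality and its proof by martingale projections go back to Wu \cite{Wu07}, and a nonstationary version is \cite[Theorem~3.2]{MS}; we include the proof. Summation by parts, polar coordinates, and Gaussian conditioning are used as in \cite{LSW}, and a ridge bound related to ours is \cite[Theorem~4]{LSWridge}. The envelope and phase laws of complex Gaussian variables belong to the classical theory of narrow-band noise \cite{Rice,DR,Mid}, as do the devices of expanding the Gaussian kernel and differentiating a quadrant integral. Our main contribution is to remove the invariance principle.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results for magnitudes, phases, covariances, and the discretized transform, in that order. A brief conclusion is given in Section~\ref{sec:concl}, and the proofs are collected in Section~\ref{sec:proofs}.

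\section{Preliminary}\label{sec:prelim}

For $\psi\in L^1(\R)$, write $\widehat\psi(\lambda)=\int e^{-i\lambda t}\psi(t)\,dt$ and
\[
W_f(t,s)=\frac1{\sqrt s}\int_\R f(\tau)\,\overline{\psi\Big(\frac{\tau-t}{s}\Big)}\,d\tau,\qquad t\in\R,\ s>0.
\]
We observe $Y=f+\Phi$, where $f$ is real, deterministic, and bounded.

\begin{Assumption}\label{as:analytic}
The wavelet satisfies $\widehat\psi(\lambda)=0$ for all $\lambda\le0$.
\end{Assumption}

\begin{Assumption}\label{as:gauss}
The noise $\Phi$ is a measurable, real, stationary Gaussian process with $\Cov(\Phi(t),\Phi(0))=\int e^{i\lambda t}F(d\lambda)$ for a finite measure $F$.
\end{Assumption}

Fix points $(t_\ell,s_\ell)$, $1\le\ell\le k$, and let $W_\ell$, $\mu_\ell$, and $N_\ell$ be the values there of $W_Y$, $W_f$, and $W_\Phi$. Thus $W_\ell=\mu_\ell+N_\ell$. Put
\[
\Theta_\ell=\arg W_\ell\in[0,2\pi),\quad \Sigma_{\ell\ell'}=\E[N_\ell\overline{N_{\ell'}}],\quad \sigma_\ell=\sqrt{\Sigma_{\ell\ell}},\quad q_\ell=|\mu_\ell|^2/\sigma_\ell^2.
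\]
The matrix $\Sigma$ is called $\Gamma$ in \cite{LSW}, and $q_\ell$ is the signal-to-noise ratio. We assume throughout that $\sigma_\ell>0$. For $\psi_1,\psi_2\in L^1$, define
\[
K_{\ell\ell'}(\psi_1,\psi_2)=\sqrt{s_\ell s_{\ell'}}\int_\R e^{i(t_\ell-t_{\ell'})\lambda}\,\overline{\widehat{\psi_1}(s_\ell\lambda)}\,\widehat{\psi_2}(s_{\ell'}\lambda)\,F(d\lambda).
\]

\begin{Lemma}\label{lem:circ}
Under Assumption~\ref{as:gauss}, the transforms of $\Phi$ with wavelet $\psi_1$ at $(t_\ell,s_\ell)$ and with wavelet $\psi_2$ at $(t_{\ell'},s_{\ell'})$ have Hermitian covariance $K_{\ell\ell'}(\psi_1,\psi_2)$. If Assumption~\ref{as:analytic} also holds, then $N=(N_1,\dots,N_k)$ is centered Gaussian, and $e^{i\alpha}N$ has the law of $N$ for every real $\alpha$.
\end{Lemma}

In particular, under both assumptions,
\begin{equation}\label{eq:tail}
\Prob(|N_\ell|>x)=e^{-x^2/\sigma_\ell^2},\qquad x\ge0.
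\end{equation}
When $\Sigma$ is invertible, $(W_1,\dots,W_k)$ has the complex Gaussian density
\begin{equation}\label{eq:density}
g(w)=\frac1{\pi^k\det\Sigma}\exp\big(-(w-\mu)^*\Sigma^{-1}(w-\mu)\big).
\end{equation}
For $k=2$, set
\[
\rho=\frac{\Sigma_{12}}{\sigma_1\sigma_2},\qquad u=|\rho|<1,\qquad \varphi=\theta_1-\theta_2-\arg\rho,
\]
with $\arg0=0$. If $f=0$ and $R_\ell=|N_\ell|/(\sigma_\ell\sqrt{1-u^2})$, then \eqref{eq:density} in polar coordinates says that $(R_1,R_2,\Theta_1,\Theta_2)$ has density
\begin{equation}\label{eq:pair}
\frac{1-u^2}{\pi^2}\,r_1r_2\exp\big(-r_1^2-r_2^2+2ur_1r_2\cos\varphi\big).
\end{equation}

\section{Main results}\label{sec:main}

In Sections~\ref{sec:mag}--\ref{sec:cov}, Assumptions~\ref{as:analytic} and~\ref{as:gauss} are in force unless stated otherwise.

\subsection{Distribution of the AWT magnitude}\label{sec:mag}

Let $I_0(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\theta}d\theta$, and denote the Rice density by
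\[
p_{\rm Rice}(r;m,v)=\frac rv\,e^{-(r^2+m^2)/(2v)}I_0\Big(\frac{mr}v\Big).
\]

\begin{Proposition}\label{prop:mag}
Suppose that $\Sigma$ is invertible.

(a) The joint density of the magnitudes is $r_1\cdots r_k\int_{[0,2\pi)^k}g\big((r_\ell e^{i\theta_\ell})_\ell\big)\,d\theta$. The density of $|W_1|$ is $p_{\rm Rice}(r;|\mu_1|,\sigma_1^2/2)$.

(b) For $k=2$, the joint density equals
\[
\frac{r_1}{\pi\sigma_1^2}\int_0^{2\pi}e^{-|r_1e^{i\theta}-\mu_1|^2/\sigma_1^2}\,
p_{\rm Rice}\Big(r_2;\Big|\mu_2+\frac{\Sigma_{21}}{\sigma_1^2}(r_1e^{i\theta}-\mu_1)\Big|,\frac{\det\Sigma}{2\sigma_1^2}\Big)d\theta.
\]
If also $f=0$, it equals
\[
\frac{4r_1r_2}{\det\Sigma}\exp\Big(-\frac{\sigma_2^2r_1^2+\sigma_1^2r_2^2}{\det\Sigma}\Big)I_0\Big(\frac{2|\Sigma_{12}|r_1r_2}{\det\Sigma}\Big).
\]
\end{Proposition}

This is \cite[Proposition~1 and Corollary~1]{LSW}, except that the coefficient printed there as the $(1,2)$ entry must be its conjugate $\Sigma_{21}$. The proof is in Section~\ref{pf:dens}.

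\begin{Proposition}\label{prop:conc}
Suppose that $\mu_1\ne0$.

(a) For $\varepsilon>0$, we have $\Prob\big(\big||W_1|/|\mu_1|-1\big|>\varepsilon\big)\le e^{-\varepsilon^2q_1}$.

(b) Let $0<\beta\le1$ and $|\mu_1|>\beta|\mu_2|$. With $\varepsilon=(|\mu_1|-\beta|\mu_2|)/(|\mu_1|+\beta|\mu_2|)$,
\[
\Prob(|W_1|<\beta|W_2|)\le e^{-\varepsilon^2q_1}+e^{-\varepsilon^2q_2}.
\]
\end{Proposition}

Part (b) bounds the probability of misidentifying a ridge when $t_1=t_2$ and $s_1$ is the ridge scale of $f$. Both parts sharpen \cite[Propositions~2 and~3]{LSW}, where each term $e^{-\varepsilon^2q}$ is replaced by $e^{-\varepsilon^2q/16}+e^{-\varepsilon q/2}$. The proof is in Section~\ref{pf:conc}.

\subsection{Distribution of the AWT phase}\label{sec:phase}

\begin{Proposition}\label{prop:phase}
Suppose that $\Sigma$ is invertible.

(a) The joint density of the phases is $\int_{(0,\infty)^k}r_1\cdots r_k\,g\big((r_\ell e^{i\theta_\ell})_\ell\big)\,dr$. For $f=0$, it equals
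\[
\frac{(k-1)!}{2\pi^k\det\Sigma}\int_{S_+^{k-1}}\frac{\omega_1\cdots\omega_k}{(\omega^\top M\omega)^k}\,d\omega,\qquad
M_{\ell\ell'}=e^{-i\theta_\ell}(\Sigma^{-1})_{\ell\ell'}e^{i\theta_{\ell'}},
\]
where $S_+^{k-1}$ is the part of the unit sphere with nonnegative coordinates.

(b) With $b=\sqrt{q_1}\cos(\theta-\arg\mu_1)$, the density of $\Theta_1$ is
\[
\frac{e^{-q_1}}{2\pi}+\frac{b\,e^{b^2-q_1}}{2\sqrt\pi}\,(1+\operatorname{erf}b).
\]

(c) For $k=2$ and $f=0$, with $c=u\cos\varphi$, the joint density is
\begin{equation}\label{eq:phasepair}
\frac{1-u^2}{4\pi^2}\left[\frac1{1-c^2}+\frac{c\,\arccos(-c)}{(1-c^2)^{3/2}}\right].
\end{equation}
\end{Proposition}

These are the formulas of \cite[Proposition~5 and Corollary~2]{LSW}; see Section~\ref{pf:dens}.

\begin{Proposition}\label{prop:phaseconc}
If $\mu_1\ne0$ and $0<\varepsilon<\pi/2$, then the angle between $W_1$ and $\mu_1$ exceeds $\varepsilon$ with probability at most $e^{-q_1\sin^2\varepsilon}$.
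\end{Proposition}

Since $1-|\cos x|\le|x|$, the same bound holds for the cosine distance used in \cite[Corollary~3]{LSW}. That corollary cannot hold as printed: as $\varepsilon\to0$, its probability tends to one while its bound tends to zero. Proposition~\ref{prop:phaseconc} keeps its exponential rate and is proved in Section~\ref{pf:conc}.

\subsection{Covariance of magnitudes and phases}\label{sec:cov}

\begin{Proposition}\label{prop:cov}
(a) Even if Assumption~\ref{as:analytic} is weakened to $\int\psi=0$,
\[
\Cov(|W_1|^2,|W_2|^2)=\sum_{P,Q\in\{\Re,\Im\}}\big(4P(\mu_1)Q(\mu_2)K_{PQ}+2K_{PQ}^2\big),
\]
where $K_{PQ}=K_{12}\big(P(\overline\psi),Q(\overline\psi)\big)$.

(b) If $k=2$ and $\Sigma$ is invertible, then $W_1W_2$ has density
\[
g_\times(w)=\int_\C g(z,w/z)\,|z|^{-2}\,dz,
\]
and $\Cov(|W_1|,|W_2|)=\int_\C|w|g_\times(w)\,dw-\E|W_1|\,\E|W_2|$.
\end{Proposition}

This is \cite[Propositions~6 and~7]{LSW}. In (a), using $\overline\psi$ in place of $\psi$ corrects the signs of the mixed terms. The next identity contains both hypergeometric formulas of \cite{LSW}.

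\begin{Proposition}\label{prop:moment}
Suppose that $f=0$ and $u<1$. For real $a\ge0$ and integer $h\ge0$,
\[
\E\big[|N_1N_2|^ae^{ih(\Theta_1-\Theta_2)}\big]
=(\sigma_1\sigma_2)^a(1-u^2)^{1+a}\rho^h\sum_{j\ge0}\frac{\Gamma\big(j+1+\frac{a+h}2\big)^2}{j!\,(j+h)!}\,u^{2j}.
\]
\end{Proposition}

\begin{Corollary}\label{cor:cov}
Suppose that $f=0$ and $u<1$. Then
\begin{align*}
\Cov(|N_1|,|N_2|)&=\tfrac\pi4\sigma_1\sigma_2\big[(1-u^2)^2\,{}_2F_1(\tfrac32,\tfrac32;1;u^2)-1\big],\\
\E e^{i(\Theta_1-\Theta_2)}&=\tfrac\pi4\rho\,(1-u^2)\,{}_2F_1(\tfrac32,\tfrac32;2;u^2),
\end{align*}
and $\Var|N_\ell|=(1-\pi/4)\sigma_\ell^2$. Moreover, $\Cov(\Theta_1,\Theta_2)$ depends only on $\rho$, and as $u\to0$,
\[
\operatorname{Corr}(|N_1|,|N_2|)=\frac{u^2}{16/\pi-4}+O(u^4),\qquad
\Cov(\Theta_1,\Theta_2)=\frac\pi2\Re\rho+O(u^2).
\]
\end{Corollary}

\begin{Proposition}\label{prop:indep}
If $f=0$, then $\Theta_1$ is uniform and independent of the vector $(|N_1|,\dots,|N_k|)$, and $\E e^{i(\Theta_1+\Theta_2)}=0$.
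\end{Proposition}

The last two statements give \cite[Corollaries~4--7]{LSW}, with pairwise independence strengthened to independence from the whole vector. The proofs for this subsection are in Section~\ref{pf:cov}.

\subsection{Gaussian approximation for the discretized AWT}\label{sec:approx}

We now drop Assumptions~\ref{as:analytic} and~\ref{as:gauss}. Let $\{e_j\}_{j\in\Z}$ be i.i.d., and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{Assumption}\label{as:causal}
The noise has the form $\epsilon_j=H_j(\dots,e_{j-1},e_j)$ with real measurable functions $H_j$, and $\E\epsilon_j=0$.
\end{Assumption}

Let $\epsilon_j^{(h)}$ be the result of replacing $e_{j-h}$ in $\epsilon_j$ by an independent copy. Following Wu \cite{Wu05}, measure dependence by $\vartheta_h=\sup_j\|\epsilon_j-\epsilon_j^{(h)}\|_p$.

\begin{Assumption}\label{as:weak}
For some $p>2$, we have $\sup_j\|\epsilon_j\|_p<\infty$ and $\Delta:=\sum_{h\ge0}\vartheta_h<\infty$.
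\end{Assumption}

Fix $A>0$. At the times $t_i=i/\sqrt n$ and the scales $0<s_1<\dots<s_d$, the discretized AWT of \cite{LSW} is
\[
\widetilde W_\epsilon(t_i,s_\ell)=\frac1{\sqrt{ns_\ell}}\sum_{|j|\le\lceil\sqrt nAs_\ell\rceil}\epsilon_{i+j}\,\overline{\psi\Big(\frac j{\sqrt n\,s_\ell}\Big)}.
\]
Let $X_\epsilon$ be the array with entries $X_\epsilon(i,\ell)=\sqrt{s_\ell}\,\widetilde W_\epsilon(t_i,s_\ell)$ for $1\le i\le n$ and $1\le\ell\le d$, and let $\nu_\epsilon^{(n)}$ be its law. Give $\C^{n\times d}$ the maximum norm $|\cdot|_\infty$, and let $B^\eta$ be the open $\eta$-neighborhood of $B$. The L\'evy--Prokhorov distance $\pi(\nu,\nu')$ is the infimum of those $\eta>0$ for which $\nu(B)\le\nu'(B^\eta)+\eta$ and $\nu'(B)\le\nu(B^\eta)+\eta$ for all Borel sets $B$.

\begin{Proposition}\label{prop:approx}
Let $\psi\in L^1$ be absolutely continuous with $\psi'\in L^1$, and let Assumptions~\ref{as:causal} and~\ref{as:weak} hold. Fix $s^*>0$ and suppose that $s_d\le s^*$. Let $\{z_j\}$ be any independent centered Gaussian variables with bounded variances. Then
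\begin{equation}\label{eq:LP}
\pi\big(\nu_\epsilon^{(n)},\nu_z^{(n)}\big)\le C\,n^{-\frac{p-2}{4(p+1)}}.
\end{equation}
For every joint realization of the two sequences,
\begin{equation}\label{eq:MS}
\E\max_{1\le i\le n}\sum_{\ell=1}^d\big|\widetilde W_\epsilon(t_i,s_\ell)-\widetilde W_z(t_i,s_\ell)\big|^2\le C\,\frac d{s_1}\,n^{-(\frac12-\frac1p)}.
\end{equation}
The constant $C$ depends only on $p$, $A$, $s^*$, $\|\psi'\|_{L^1}$, $\Delta$, and $\sup_j\Var z_j$.
\end{Proposition}

To compare this with \cite{LSW}, define for $\chi>1$
\[
G(p,\chi)=\frac{\frac12-\frac1p-\frac1\kappa+\frac2{p\kappa}}{1-\frac1\kappa-\frac1p},
\]
where $\gamma=1/(p\sqrt{\chi+1})$ and
\[
\frac1\kappa=\max\Big\{\frac1p,\ \gamma+\Big(\frac12-\gamma\Big)\max\Big\{2\gamma,\frac1\chi\Big(\frac12-\frac1p\Big)\Big\}\Big\}.
\]

\begin{Corollary}[{\cite[Proposition~8]{LSW}}]\label{cor:source}
Let $\psi$ be as in Proposition~\ref{prop:approx}, and fix the scales. Suppose that Assumption~\ref{as:causal} holds, that $\sup_j\|\epsilon_j\|_p<\infty$ for some $p>2$, and that $\vartheta_h=O\big((h+1)^{-\chi-1}(\log(h+1))^{-a}\big)$ with $\chi>1$ and $a>\sqrt\chi+1$. Then independent centered Gaussian variables with $\Var z_j=\Var\epsilon_j$ satisfy, for every $\delta>0$,
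\[
\pi\big(\nu_\epsilon^{(n)},\nu_z^{(n)}\big)=o\big(n^{-G(p,\chi)/3}(\log n)^{4/3+\delta}\big).
\]
\end{Corollary}

Likewise, \eqref{eq:MS} implies the mean-square bound $O(d\,n^{-G(p,\chi)}\log^4n)$ given in \cite{LSW} for a growing number of scales in a compact subinterval of $(0,\infty)$.

\begin{Remark}
Zero mean is part of the noise model in the introduction of \cite{LSW} and in \cite{WZ}, although the numbered assumptions of \cite{LSW} do not repeat it. It cannot be omitted. The sequence $\epsilon_j\equiv1$ forces $z_j\equiv0$ in Corollary~\ref{cor:source}, whereas $X_\epsilon(i,\ell)\to s_\ell\int_{-A}^A\overline\psi$, which need not vanish.
\end{Remark}

\begin{Remark}\label{rem:meaning}
Our proof shows that both laws approach the point mass at zero. With $\Var z_j=\Var\epsilon_j$, the approximation does not survive rescaling to unit size. Indeed, take random signs $e_j$ and $\epsilon_j=(e_j-e_{j-1})/\sqrt2$, so that $\Var z_j=1$. Every sum of consecutive $\epsilon_j$ is at most $\sqrt2$ in absolute value, so \eqref{eq:abel} below gives $n^{1/4}|X_\epsilon|_\infty\to0$. In contrast, the Gaussian variable $n^{1/4}X_z(i,\ell)$ has variance tending to $s_\ell\int_{-A}^A|\psi|^2$.

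In this example, under any coupling, sums of $L$ consecutive terms of the two sequences are at least $\sqrt L-\sqrt2$ apart in $L^2$. Hence the estimate $O(L^{1-G}\log^4L)$ for their squared distance, which the proof in \cite{LSW} invokes, fails for this choice of variances. Invariance principles for dependent noise use other variances, such as long-run variances \cite[Theorem~3.1]{MS}. Our proof is unaffected by this issue.
\end{Remark}

\section{Conclusion}\label{sec:concl}

For centered causal noise with bounded $p$th moments, $p>2$, and summable dependence coefficients, the Gaussian approximation theorem of \cite{LSW} follows from a bound on the size of the discretized transform. This route is shorter and gives a better rate. An approximation at the scale of the fluctuations is a different statement, which must account for the correlations of the noise and is not claimed here. For stationary Gaussian noise, the density \eqref{eq:density} and elementary plane geometry account for the distribution, concentration, and covariance results.

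\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:circ}}

The transform of $\tau\mapsto e^{i\lambda\tau}$ is $\sqrt s\,e^{i\lambda t}\overline{\widehat\psi(s\lambda)}$. Inserting the spectral representation of the covariance and applying Fubini's theorem gives $K_{\ell\ell'}$. Under Assumption~\ref{as:analytic}, the Gaussian vector $N$ is centered because $\widehat\psi(0)=0$. Also $\E[N_\ell N_{\ell'}]=K_{\ell\ell'}(\psi,\overline\psi)=0$, because the Fourier transforms of $\psi$ and $\overline\psi$ live on opposite half-lines. Thus the real and imaginary parts of $e^{i\alpha}N$ have the same joint second moments as those of $N$, and the two Gaussian laws agree. \qed

\subsection{Proof of Propositions~\ref{prop:mag} and~\ref{prop:phase}}\label{pf:dens}

The general formulas are the marginals of \eqref{eq:density} in polar coordinates. For $k=1$, the angular integral is the definition of $I_0$, which gives the Rice law. Integrating \eqref{eq:pair} over the angles and rescaling gives the last formula of Proposition~\ref{prop:mag}.

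The variable $N_2-\Sigma_{21}\sigma_1^{-2}N_1$ is uncorrelated with both $N_1$ and $\overline{N_1}$. It is therefore independent of $N_1$, and it is circular with variance $\det\Sigma/\sigma_1^2$. So $|W_2|$ is conditionally Rice given $W_1=r_1e^{i\theta}$, and integration in $\theta$ completes Proposition~\ref{prop:mag}(b).

For the null case of Proposition~\ref{prop:phase}(a), put $r=x\omega$ and use
\[
\int_0^\infty x^{2k-1}e^{-yx^2}dx=\frac{(k-1)!}{2y^k},\qquad y>0.
\]
In (b), the radial integral is $\pi^{-1}e^{b^2-q_1}\int_0^\infty re^{-(r-b)^2}dr$. Writing $r=(r-b)+b$ evaluates it.

For (c), let $\alpha=\arccos(-c)$. The map $(r_1,r_2)\mapsto r_1+r_2e^{i\alpha}$ sends the positive quadrant onto a sector of angle $\alpha$ and has Jacobian $\sin\alpha$. Hence
\[
Q(c):=\int_0^\infty\!\!\int_0^\infty e^{-r_1^2-r_2^2+2cr_1r_2}\,dr_1dr_2=\frac{\alpha}{2\sin\alpha}=\frac{\arccos(-c)}{2\sqrt{1-c^2}}.
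\]
The radial integral of \eqref{eq:pair} is $(1-u^2)Q'(c)/(2\pi^2)$, which is \eqref{eq:phasepair}. \qed

\subsection{Proof of Propositions~\ref{prop:conc} and~\ref{prop:phaseconc}}\label{pf:conc}

By \eqref{eq:tail}, the event $E_\ell(x)=\{|N_\ell|\le x|\mu_\ell|\}$ fails with probability $e^{-x^2q_\ell}$. On $E_1(\varepsilon)$, the triangle inequality gives $\big||W_1|-|\mu_1|\big|\le\varepsilon|\mu_1|$. For the $\varepsilon$ of Proposition~\ref{prop:conc}(b), on $E_1(\varepsilon)\cap E_2(\varepsilon)$ we have
\[
|W_1|\ge(1-\varepsilon)|\mu_1|=\beta(1+\varepsilon)|\mu_2|\ge\beta|W_2|.
\]
On $E_1(\sin\varepsilon)$, the point $W_1$ lies in a disc centered at $\mu_1$ whose tangents from the origin make angle $\varepsilon$ with $\mu_1$. \qed

\subsection{Proof of the results in Section~\ref{sec:cov}}\label{pf:cov}

\subsubsection*{Proposition~\ref{prop:cov}}
If $U,V$ are real, centered, and jointly Gaussian with covariance $c$, their third-order moments vanish and $\E[U^2V^2]=\E U^2\,\E V^2+2c^2$. Therefore
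\[
\Cov\big((x+U)^2,(y+V)^2\big)=4xyc+2c^2.
\]
Apply this to $U=P(N_1)$ and $V=Q(N_2)$, the transforms of $\Phi$ with the real wavelets $P(\overline\psi)$ and $Q(\overline\psi)$. Lemma~\ref{lem:circ} gives $c=K_{PQ}$, and summing proves (a). Part (b) holds because multiplication by $z$ scales area by $|z|^2$.

\subsubsection*{Proposition~\ref{prop:moment}}
With $x=ur_1r_2$, multiply the power series of $\exp(xe^{i\varphi})$ and $\exp(xe^{-i\varphi})$ to obtain
\[
\int_0^{2\pi}\!\!\int_0^{2\pi}e^{ih(\theta_1-\theta_2)}e^{2x\cos\varphi}\,d\theta_1d\theta_2
=4\pi^2e^{ih\arg\rho}\sum_{j\ge0}\frac{x^{2j+h}}{j!\,(j+h)!}.
\]
Insert this in \eqref{eq:pair}, and note that $|N_1N_2|=\sigma_1\sigma_2(1-u^2)R_1R_2$. The series has nonnegative terms and may be integrated termwise. In the $j$th term, each radial integral equals
\[
\int_0^\infty r^{1+a+2j+h}e^{-r^2}dr=\tfrac12\,\Gamma\big(j+1+\tfrac{a+h}2\big),
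\]
which gives the formula.

\subsubsection*{Corollary~\ref{cor:cov}}
Take $(a,h)=(1,0)$ and $(0,1)$, and use $\Gamma(3/2)^2=\pi/4$ and $\E|N_\ell|=\sqrt\pi\,\sigma_\ell/2$. The correlation estimate follows from
\[
(1-u^2)^2\,{}_2F_1(\tfrac32,\tfrac32;1;u^2)=1+u^2/4+O(u^4).
\]
The density \eqref{eq:phasepair} depends only on $\rho$ and equals $(4\pi^2)^{-1}\big(1+\frac\pi2u\cos\varphi+O(u^2)\big)$, uniformly in the angles. Both phases have mean $\pi$, and $\int_0^{2\pi}(\theta-\pi)e^{i\theta}d\theta=-2\pi i$. Integrating against $(\theta_1-\pi)(\theta_2-\pi)$ thus gives $\frac\pi2\Re\rho+O(u^2)$.

\subsubsection*{Proposition~\ref{prop:indep}}
Let $U$ be uniform on $[0,2\pi)$ and independent of $N$. Replacing $N$ by $e^{iU}N$ preserves its law and its magnitudes. The new first phase, $\Theta_1+U$ modulo $2\pi$, is uniform conditionally on $N$. This proves independence. Replacing $N$ by $iN$ changes the sign of $e^{i(\Theta_1+\Theta_2)}$, so its mean is zero. \qed

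\subsection{A maximal inequality}\label{pf:max}

We use Burkholder's inequality \cite{Bur}: for $p>1$ and real martingale differences $D_1,\dots,D_L\in L^p$,
\[
\Big\|\max_{k\le L}|D_1+\dots+D_k|\Big\|_p\le c_p\big\|(D_1^2+\dots+D_L^2)^{1/2}\big\|_p.
\]
For $p\ge2$, Minkowski's inequality bounds the right side by $c_p\sqrt L\max_j\|D_j\|_p$. For a finite interval $J\subset\Z$, put
\[
M(J)=\max\Big\{\Big|\sum_{j\in I}\epsilon_j\Big|:\ I\subset J\text{ an interval}\Big\}.
\]

\begin{Lemma}\label{lem:max}
Under Assumptions~\ref{as:causal} and~\ref{as:weak}, $\|M(J)\|_p\le2c_p\Delta\sqrt{|J|}$.
\end{Lemma}

\begin{proof}
Let $\mathcal F_r=\sigma(e_j:j\le r)$ and
\[
D_{j,h}=\E[\epsilon_j\mid\mathcal F_{j-h}]-\E[\epsilon_j\mid\mathcal F_{j-h-1}]=\E[\epsilon_j-\epsilon_j^{(h)}\mid\mathcal F_{j-h}].
\]
The second expression gives $\|D_{j,h}\|_p\le\vartheta_h$. By backward martingale convergence and the zero--one law, $\E[\epsilon_j\mid\mathcal F_{j-h}]\to\E\epsilon_j=0$ in $L^p$ as $h\to\infty$. Hence $\epsilon_j=\sum_{h\ge0}D_{j,h}$ in $L^p$.

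For fixed $h$, the variables $D_{j,h}$, $j\in J$, are martingale differences for the filtration $(\mathcal F_{j-h})_j$. Their maximal partial sum therefore has $L^p$ norm at most $c_p\vartheta_h\sqrt{|J|}$. Sum over $h$, and write each interval sum as a difference of two partial sums.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx} and Corollary~\ref{cor:source}}\label{pf:approx}

Put $m=\lceil\sqrt nAs^*\rceil$, which is of order $\sqrt n$. Since $\psi$ and $\psi'$ are integrable, $\psi(x)=\int_{-\infty}^x\psi'(y)\,dy$. Thus
\[
X_\epsilon(i,\ell)=\frac1{\sqrt n}\int_\R\overline{\psi'(y)}\sum_{\substack{|j|\le\lceil\sqrt nAs_\ell\rceil\\ j>y\sqrt n\,s_\ell}}\epsilon_{i+j}\,dy.
\]
For every $y$ and $\ell$, the indices $i+j$ in the inner sum form a subinterval of $[i-m,i+m]$. If $(b-1)m<i\le bm$, this lies in the block $J_b=((b-2)m,(b+1)m]\cap\Z$, which has $3m$ elements. Consequently,
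\begin{equation}\label{eq:abel}
|X_\epsilon|_\infty\le\frac{\|\psi'\|_{L^1}}{\sqrt n}\max_{1\le b\le\lceil n/m\rceil}M(J_b).
\end{equation}
Bound the $p$th power of the maximum by the sum of the $p$th powers. Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:size}
\E|X_\epsilon|_\infty^p\le\frac{\|\psi'\|_{L^1}^p}{n^{p/2}}\Big\lceil\frac nm\Big\rceil\big(2c_p\Delta\sqrt{3m}\big)^p\le C\,n^{-(p-2)/4}.
\end{equation}

The sequence $\{z_j\}$ has the law of $\{\sqrt{\Var z_j}\,e_j\}$ with standard normal $e_j$. This sequence satisfies Assumptions~\ref{as:causal} and~\ref{as:weak}, with $\vartheta_0\le2\sup_j\|z_j\|_p$ and $\vartheta_h=0$ for $h\ge1$. So \eqref{eq:size} holds for $X_z$ too. Under any joint realization, $T=|X_\epsilon-X_z|_\infty$ therefore satisfies
\[
\E T^p\le C\,n^{-(p-2)/4}=:\eta^{p+1}.
\]
Markov's inequality gives $\Prob(T\ge\eta)\le\eta$. Hence $\Prob(X_\epsilon\in B)\le\Prob(X_z\in B^\eta)+\eta$ for every Borel set $B$, and the same holds with $\epsilon$ and $z$ exchanged. This proves \eqref{eq:LP}. The left side of \eqref{eq:MS} is at most $(d/s_1)\,\E T^2\le(d/s_1)(\E T^p)^{2/p}$, which proves \eqref{eq:MS}.

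Under the hypotheses of Corollary~\ref{cor:source}, the $\vartheta_h$ are summable and the variances are bounded, so \eqref{eq:LP} applies. It remains to compare exponents. Since $\gamma<1/2$ and the inner maximum in the definition of $\kappa$ is less than one, we have $1/p\le1/\kappa<1/2$. Therefore
\[
G(p,\chi)=\Big(\frac12-\frac1p\Big)\frac{1-2/\kappa}{1-1/\kappa-1/p}\le\frac12-\frac1p.
\]
As $p>2$, it follows that
\[
\frac{G(p,\chi)}3\le\frac{p-2}{6p}<\frac{p-2}{4(p+1)},
\]
and the corollary is proved. \qed

\end{document}
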